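# Extragradient method for general systems of generalized mixed equilibria and fixed point problems: the exact parameter range in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general system of generalized mixed equilibria in a real Hilbert space, with an $\alpha$-inverse strongly monotone mapping, a $\beta$-inverse strongly monotone mapping and constants $\lambda,\mu>0$. Ceng and Petruşel approximated a common solution of this system and of a fixed point problem for a strict pseudocontraction when $\lambda<2\alpha$ and $\mu<2\beta$. We give two extragradient algorithms which converge, weakly and strongly respectively, whenever a common solution exists and $\lambda/\alpha+\mu/\beta\le4$. In infinite-dimensional spaces this condition is also necessary. If it fails, then even for variational inequalities on a bounded set the solution set can be empty or nonconvex, and no deterministic method based on evaluations of the mappings converges weakly to a solution for all solvable systems. We obtain the corresponding exact condition for cyclic systems of any length.

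*2010 Mathematics Subject Classification*: 49J40, 47J25, 47H09.

*Key words and phrases*: General system of generalized mixed equilibria, Inverse strongly monotone mapping, Extragradient method, Fixed point, Minimal displacement.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a $k$-strict pseudocontraction, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
If this is required only for $y$ in the fixed point set $\mathrm{Fix}(S)$, then $S$ is called $k$-demicontractive. We consider bifunctions $F:C\times C\to\mathbf R$ with the following properties:

- (H1) $F(x,x)=0$ for all $x\in C$;
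- (H2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;
- (H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for all $x,y,z\in C$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

Let $F,G$ be such bifunctions, let $\phi,\psi:C\to\mathbf R$ be convex and lower semicontinuous, and let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone. For $\lambda,\mu>0$, the general system of generalized mixed equilibria of Ceng and Petruşel [6] asks for $(\bar x,\bar y)\in C\times C$ such that
$$\begin{cases}F(\bar x,x)+\phi(x)-\phi(\bar x)+\langle A\bar y,x-\bar x\rangle+\frac1\lambda\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B\bar x,y-\bar y\rangle+\frac1\mu\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$
Let $\Xi$ be the set of first components of its solutions. The case $\phi=\psi=0$ is due to Ceng and Yao [9]. If also $F=G=0$, one obtains the system of variational inequalities of Ceng, Wang and Yao [7], which for $A=B$ goes back to Verma [21]. The constants $\lambda,\mu$ belong to the problem: changing them in general changes $\Xi$.

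The following result extends a theorem of Yao, Liou and Kang [23]. The resolvents $T_r^{(F,\phi)}$ are defined in Section 2.

**Theorem 1.1** ([6, Theorem 4.1]). *Suppose that $C$ is bounded, $F,G$ are weakly upper semicontinuous in the first variable, $S$ is a $k$-strict pseudocontraction with $\mathrm{Fix}(S)\cap\Xi\ne\emptyset$, and $Q:C\to C$ is a $\rho$-contraction with $\rho<\frac12$. Let $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, $x_0\in C$ and*
$$\begin{cases}z_n=T_\mu^{(G,\psi)}(x_n-\mu Bx_n),\quad v_n=T_\lambda^{(F,\phi)}(z_n-\lambda Az_n),\\ x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nS(\alpha_nQx_n+(1-\alpha_n)v_n).\end{cases}\tag{1.2}$$
*Assume that the coefficients lie in $[0,1]$, that $\beta_n+\gamma_n+\delta_n=1$, $(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\liminf\delta_n>0$, and that the successive differences of $\gamma_n/(1-\beta_n)$ tend to $0$. Then $x_n$ converges strongly to $x^*=P_{\mathrm{Fix}(S)\cap\Xi}Qx^*$.*

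A companion result [6, Theorem 3.1] gives weak convergence for the same $\lambda,\mu$. Related work dispenses with the boundedness of $C$ [5], adds further constraints [8], and treats continuous pseudocontractions [22]. To our knowledge, all convergence theorems for (1.1) under inverse strong monotonicity alone require $\lambda\le2\alpha$ and $\mu\le2\beta$, which makes $I-\lambda A$ and $I-\mu B$ nonexpansive.

We determine the exact range of the parameters, and we do so for systems of any length $m\ge2$. Indices are read modulo $m$. For each $i$, let $F_i$ satisfy (H1)–(H4), let $\phi_i:C\to\mathbf R$ be convex and lower semicontinuous, let $A_i:C\to H$ be $\nu_i$-inverse strongly monotone, and let $\lambda_i>0$. We seek $(x^1,\dots,x^m)\in C^m$ such that, for every $i$,
$$F_i(x^i,y)+\phi_i(y)-\phi_i(x^i)+\langle A_ix^{i+1},y-x^i\rangle+\tfrac1{\lambda_i}\langle x^i-x^{i+1},y-x^i\rangle\ge0,\quad\forall y\in C.\tag{1.3}$$
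Again $\Xi$ is the set of first components of the solutions. With $a_i=\lambda_i/(2\nu_i)$, our condition is
$$\sum_{i=1}^m(1-a_i)(t_i-t_{i+1})^2\ge0,\quad\forall t\in\mathbf R^m.\tag{1.4}$$
For the system (1.1) it reads
$$\frac\lambda\alpha+\frac\mu\beta\le4.\tag{1.5}$$

Write $T_r^i=T_r^{(F_i,\phi_i)}$ and
$$U_i=I-\lambda_iA_i,\qquad W_i=T^i_{\lambda_i}U_i,\qquad W=W_1\cdots W_m,\qquad N=U_1W_2\cdots W_m.$$
Under (1.4) we put $\Phi=I-N$ and use the following schemes.

**Algorithm I.** Choose $x_0\in C$, compute
$$\begin{cases}y_n=T^1_{\tau\lambda_1}(x_n-\tau\Phi x_n),\\ z_n=P_C(y_n+\tau(\Phi x_n-\Phi y_n)),\\ w_n=\beta_nx_n+\gamma_nz_n+\delta_nSx_n,\end{cases}\tag{1.6}$$
and set $x_{n+1}=w_n$.

**Algorithm II.** Choose $x_0\in C$, compute (1.6), and set $x_{n+1}=\alpha_nQx_n+(1-\alpha_n)w_n$.

Suppose that (1.4) holds, that $S$ is demicontractive with $I-S$ demiclosed at zero, and that $\mathrm{Fix}(S)\cap\Xi\neq\emptyset$. For $\tau=\frac14$ and suitable coefficients, Algorithm I converges weakly (Theorem 3.1). Algorithm II converges strongly to $x^*=P_{\mathrm{Fix}(S)\cap\Xi}Qx^*$ for every contraction $Q$ (Theorem 4.1). The set $C$ may be unbounded. A change of scheme is needed, since (1.2) can diverge under (1.5) (Example 4.1).

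Conversely, suppose that (1.4) fails and $H$ is infinite-dimensional. Then existence on bounded sets, convexity of $\Xi$, and approximability by deterministic methods all fail (Theorem 5.1). On bounded sets, we also determine the residual that can still be guaranteed, up to a factor depending only on $m$ and an upper bound for the $a_i$ (Theorems 5.1 and 5.2).

Several tools are borrowed. The first two lines of (1.6) are Tseng's forward-backward-forward step [20], and Algorithm II uses Moudafi's viscosity term [17]. Forward steps longer than $2\alpha$ have been studied through conically averaged mappings by Bartz, Dao and Phan [2] and by Giselsson and Moursi [12]. For $m=2$ and strict inequality in (1.5), the monotonicity of $I-N$ can also be extracted from the composition rule [2, Proposition 2.5], although we have not seen that rule applied to (1.1). Section 5 uses a theorem of Lin and Sternfeld [15] and a resisting oracle in the sense of Nemirovsky and Yudin [18]. For general Lipschitz mappings, residual bounds and lower bounds on the number of evaluations appear in [13, 14, 11].

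## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and $EP(\Theta)=\{x\in C:\Theta(x,y)\ge0\ \forall y\in C\}$.

**Lemma 2.1** ([3, 10]). *Let $\Theta$ satisfy (H1)–(H4), and let $r>0$. For each $x\in H$ there is exactly one $z=T_r^\Theta x\in C$ such that*
$$\Theta(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r^\Theta$ is firmly nonexpansive, that is, $\|T_r^\Theta x-T_r^\Theta y\|^2\le\langle x-y,T_r^\Theta x-T_r^\Theta y\rangle$. Its fixed point set is $EP(\Theta)$, which is closed and convex.*

If $C$ is bounded, then $EP(\Theta)\ne\emptyset$, since a nonexpansive self-mapping of $C$ has a fixed point [4].

The bifunction $F(x,y)+\phi(y)-\phi(x)$ inherits (H1)–(H4) from $F$, and $T_r^{(F,\phi)}$ denotes its resolvent. The $i$th inequality in (1.3) says that $x^i=W_ix^{i+1}$. Hence $\Xi=\mathrm{Fix}(W)$, and the solution with first component $p$ has components $W_i\cdots W_mp$.

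**Lemma 2.2** (Opial [19]). *Let $K\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for every $p\in K$ and all weak cluster points of $\{x_n\}$ lie in $K$, then $\{x_n\}$ converges weakly to a point of $K$.*

The mapping $I-S$ is demiclosed at zero if $x_n\rightharpoonup q$ and $x_n-Sx_n\to0$ imply $Sq=q$. Strict pseudocontractions have this property [1]. If $S$ is $k$-demicontractive, then $\mathrm{Fix}(S)$ is closed and convex, because it consists of the points $p\in C$ with $2\langle x-Sx,x-p\rangle\ge(1-k)\|x-Sx\|^2$ for all $x\in C$.

Expanding the square shows that $A_i$ is $\nu_i$-inverse strongly monotone if and only if $R_i=I-2\nu_iA_i$ is nonexpansive. Moreover,
$$U_i=(1-a_i)I+a_iR_i.\tag{2.1}$$
Thus $U_i$ and $W_i$ have the Lipschitz constant $\Lambda_i=a_i+|1-a_i|\ge1$, while $N$ and $W$ have the Lipschitz constant $\Lambda=\Lambda_1\cdots\Lambda_m$. For $x,y\in C$, $d=x-y$ and $v\in H$, (2.1) gives
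$$\langle U_ix-U_iy,v\rangle\le(1-a_i)\langle d,v\rangle+a_i\|d\|\|v\|.\tag{2.2}$$
Taking $v=D:=W_ix-W_iy$ and using firm nonexpansiveness, we obtain
$$\|D\|^2\le(1-a_i)\langle d,D\rangle+a_i\|d\|\|D\|.\tag{2.3}$$

For unit vectors $u_1,\dots,u_m\in\mathbf R^m$ put
$$g_i=a_i+(1-a_i)\langle u_i,u_{i+1}\rangle=1-\tfrac12(1-a_i)\|u_i-u_{i+1}\|^2.$$
Let $\Gamma$ be the maximum of $g_1\cdots g_m$ over all choices for which every $g_i\ge0$. Equal vectors give the value $1$, and $g_i\le\Lambda_i$. Hence $1\le\Gamma\le\Lambda$.

**Lemma 2.3.** *The following are equivalent:*

*(i) condition (1.4) holds;*

*(ii) $\Gamma=1$;*

*(iii) either all $a_i\le1$, or some $a_j>1$, all other $a_i<1$, and $(a_j-1)\sum_{i\ne j}(1-a_i)^{-1}\le1$.*

*In this case all $a_i<2$ and $\Lambda<3$.*

*Proof.* Applied to each coordinate, (1.4) extends to vectors $t_i$ in a Hilbert space. So (i) gives $\sum g_i\le m$, and (ii) follows from the arithmetic-geometric mean inequality. If (1.4) fails at $t$, take $u_i=(\cos\varepsilon t_i,\sin\varepsilon t_i,0,\dots,0)$. For small $\varepsilon>0$ all $g_i$ are positive and
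$$g_1\cdots g_m=1-\frac{\varepsilon^2}2\sum_i(1-a_i)(t_i-t_{i+1})^2+O(\varepsilon^4)>1.$$
Thus (i) and (ii) are equivalent.

If all $a_i\le1$, then (i) holds. Suppose that $a_j>1$. The differences $d_i=t_i-t_{i+1}$ range over all real $m$-tuples with sum zero. Testing (1.4) with two nonzero differences gives $a_i+a_j\le2$ for $i\neq j$, whence $a_i<1$ and $a_j<2$. When $a_i<1$ for all $i\ne j$, the Cauchy–Schwarz inequality shows that the minimum of $\sum_{i\ne j}(1-a_i)d_i^2$ for given $d_j$ is $d_j^2/\sum_{i\ne j}(1-a_i)^{-1}$. This proves the remaining assertions. ∎

The next two lemmas replace the nonexpansiveness of $W$.

**Lemma 2.4.** *For all values of the parameters,*
$$\langle Nx-Ny,x-y\rangle\le\Gamma\|x-y\|^2,\quad\forall x,y\in C.$$

*Proof.* Put $d_1=x-y$ and $d_i=W_i\cdots W_mx-W_i\cdots W_my$ for $2\le i\le m$. If some $d_i$ vanishes, then $d_2=0$ and $Nx=Ny$. Otherwise let $u_i=d_i/\|d_i\|$. These vectors span at most $m$ dimensions, so we may regard them as vectors of $\mathbf R^m$.

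For $2\le i\le m$, (2.3) gives $\|d_i\|\le g_i\|d_{i+1}\|$, and in particular $g_i>0$. By (2.2),
$$\langle Nx-Ny,d_1\rangle\le g_1\|d_2\|\|d_1\|.$$
If $g_1\le0$, we are done. If $g_1>0$, the right side is at most $g_1\cdots g_m\|d_1\|^2\le\Gamma\|d_1\|^2$. ∎

**Lemma 2.5.** *Assume (1.4). If $x_n\in C$, $x_n\rightharpoonup q$ and $x_n-Wx_n\to0$, then $q\in\Xi$ and $W_i\cdots W_mx_n\rightharpoonup W_i\cdots W_mq$ for every $i$.*

*Proof.* Put $x_n^1=x_n$ and $x_n^i=W_i\cdots W_mx_n$ for $2\le i\le m$. These sequences are bounded. Consider any subsequence along which $x_n^i\rightharpoonup q^i$ for all $i$, and set
$$d_n^i=x_n^i-q^i,\qquad v^i=q^i-W_iq^{i+1},\qquad D_n^i=W_ix_n^{i+1}-W_iq^{i+1}.$$
Then $D_n^i-d_n^i\to v^i$ in norm and $d_n^i\rightharpoonup0$. Therefore
$$\|D_n^i\|^2=\|d_n^i\|^2+\|v^i\|^2+o(1),\qquad\langle d_n^{i+1},D_n^i\rangle=\langle d_n^{i+1},d_n^i\rangle+o(1).$$
By (2.3),
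$$(2-a_i)\|D_n^i\|^2\le2(1-a_i)\langle d_n^{i+1},D_n^i\rangle+a_i\|d_n^{i+1}\|^2.$$
Substituting, we find
$$(2-a_i)\|v^i\|^2\le\|d_n^{i+1}\|^2-\|d_n^i\|^2-(1-a_i)\|d_n^i-d_n^{i+1}\|^2+o(1).$$
Summing over $i$ and using (1.4) gives $\sum(2-a_i)\|v^i\|^2\le0$. Since $a_i<2$, every $v^i$ is zero. Hence $q=q^1\in\Xi$ and $q^i=W_i\cdots W_mq$. These limits do not depend on the subsequence. ∎

## 3. Weak Convergence Theorem

With a view to Section 5, we define $\Phi$ for all values of the parameters by
$$\Phi x=x-Nx+(\Gamma-1)(x-x_0).\tag{3.1}$$
By Lemma 2.4, $\Phi$ is monotone, and it has the Lipschitz constant $L=\Gamma+\Lambda$. Hence
$$\Theta(x,y)=\lambda_1[F_1(x,y)+\phi_1(y)-\phi_1(x)]+\langle\Phi x,y-x\rangle$$
satisfies (H1)–(H4). The set $Z=EP(\Theta)$ consists of the points $p\in C$ with $p=T^1_{\lambda_1}(p-\Phi p)$. Under (1.4) we have $\Phi=I-N$, so $Z=\Xi$. Lemma 2.1 and the remark after it give the following.

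**Proposition 3.1.** *If (1.4) holds, then $\Xi$ is closed and convex. If in addition $C$ is bounded, then $\Xi\ne\emptyset$.*

We use two standing assumptions.

- (C1) $S:C\to C$ is $k$-demicontractive and $I-S$ is demiclosed at zero.
- (C2) $0<\tau<1/L$, $\beta_n+\gamma_n+\delta_n=1$, and there is $c>0$ such that $\beta_n\ge k+c$, $\gamma_n\ge c$ and $\delta_n\ge c$ for all $n$.

Under (1.4) we have $L<4$, so $\tau=\frac14$ is always allowed. Put
$$\kappa=c\min\{c,1-\tau^2L^2\},\qquad e_n=\big(\|x_n-y_n\|^2+\|x_n-Sx_n\|^2\big)^{1/2}.$$

**Lemma 3.1.** *Assume (C1) and (C2). Let $x_n\in C$, and define $y_n,z_n,w_n$ by (1.6) and (3.1). Then*
$$\|w_n-p\|^2\le\|x_n-p\|^2-\kappa e_n^2,\quad\forall p\in\mathrm{Fix}(S)\cap Z,\tag{3.2}$$
$$\|w_n-x_n\|\le2e_n,\tag{3.3}$$
$$\|x_n-Wx_n\|\le\tau^{-1}\|x_n-y_n\|+(\Gamma-1)\|x_n-x_0\|.\tag{3.4}$$

*Proof.* We drop the index $n$ and put $\tilde z=y+\tau(\Phi x-\Phi y)$. The definition of $y$ is
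$$\tau\lambda_1[F_1(y,v)+\phi_1(v)-\phi_1(y)]+\langle v-y,y-x+\tau\Phi x\rangle\ge0,\quad\forall v\in C.\tag{3.5}$$
Equivalently, $\tau\Theta(y,v)+\langle v-y,\tilde z-x\rangle\ge0$. For $p\in Z$ we have $\Theta(y,p)\le-\Theta(p,y)\le0$, so $\langle p-y,\tilde z-x\rangle\ge0$. Consequently,
$$\begin{aligned}\|z-p\|^2\le\|\tilde z-p\|^2&=\|x-p\|^2-\|x-y\|^2+\|\tilde z-y\|^2-2\langle p-y,\tilde z-x\rangle\\&\le\|x-p\|^2-(1-\tau^2L^2)\|x-y\|^2.\end{aligned}$$
If also $Sp=p$, then
$$\begin{aligned}\|w-p\|^2&\le\beta\|x-p\|^2+\gamma\|z-p\|^2+\delta\|Sx-p\|^2-\beta\delta\|x-Sx\|^2\\&\le\|x-p\|^2-\gamma(1-\tau^2L^2)\|x-y\|^2-\delta(\beta-k)\|x-Sx\|^2.\end{aligned}$$
This proves (3.2). Inequality (3.3) follows from $\|z-x\|\le\|\tilde z-x\|\le2\|x-y\|$.

Finally, dividing (3.5) by $\tau\lambda_1$ shows that $y=T^1_{\lambda_1}\xi$, where $\xi=y+\tau^{-1}(x-y)-\Phi x$. Since $Wx=T^1_{\lambda_1}Nx$ and $\tau<1$,
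$$\|y-Wx\|\le\|\xi-Nx\|\le(\tau^{-1}-1)\|x-y\|+(\Gamma-1)\|x-x_0\|.$$
This gives (3.4). ∎

**Theorem 3.1.** *Assume (1.4), (C1) and (C2), and let $\Omega=\mathrm{Fix}(S)\cap\Xi\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm I converge weakly to the same point $\hat x\in\Omega$. The tuples $(W_i\cdots W_mx_n)_{i=1}^m$ converge weakly to the solution of (1.3) with first component $\hat x$. Moreover,*
$$\min_{0\le j\le n}\big(\|x_j-Wx_j\|^2+\|x_j-Sx_j\|^2\big)\le\frac{\operatorname{dist}(x_0,\Omega)^2}{\kappa\tau^2(n+1)}.$$

*Proof.* **Step 1.** *The residuals are square summable.*

By (3.2), $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$, and $\kappa\sum e_n^2\le\operatorname{dist}(x_0,\Omega)^2$. Since $\Gamma=1$, (3.4) gives
$$\|x_n-Wx_n\|^2+\|x_n-Sx_n\|^2\le e_n^2/\tau^2.\tag{3.6}$$
The stated rate follows.

**Step 2.** *The sequences converge weakly.*

By (3.6), Lemma 2.5 and (C1), every weak cluster point of $\{x_n\}$ lies in $\Omega$. Lemma 2.2 yields $x_n\rightharpoonup\hat x\in\Omega$. As $x_n-y_n\to0$, also $y_n\rightharpoonup\hat x$. The assertion about the tuples follows from Lemma 2.5. ∎

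## 4. Strong Convergence Theorem

**Theorem 4.1.** *Assume (1.4), (C1) and (C2), and let $\Omega=\mathrm{Fix}(S)\cap\Xi\ne\emptyset$. Let $Q:C\to C$ be a $\rho$-contraction with $\rho\in[0,1)$, and let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*Then the sequence $\{x_n\}$ of Algorithm II converges strongly to the unique point $x^*=P_\Omega Qx^*$. The tuples $(W_i\cdots W_mx_n)_{i=1}^m$ converge strongly to the solution of (1.3) with first component $x^*$. If $\alpha_n=O(1/n)$, then*
$$\min_{n\le j\le2n}\big(\|x_j-Wx_j\|^2+\|x_j-Sx_j\|^2\big)=O(1/n).$$

*Proof.* The set $\Omega$ is closed and convex by Proposition 3.1, so the contraction $P_\Omega Q$ has a unique fixed point $x^*$. It satisfies
$$\langle Qx^*-x^*,q-x^*\rangle\le0,\quad\forall q\in\Omega.\tag{4.1}$$

**Step 1.** *The sequence $\{x_n\}$ is bounded.*

By (3.2),
$$\|x_{n+1}-x^*\|\le(1-(1-\rho)\alpha_n)\|x_n-x^*\|+\alpha_n\|Qx^*-x^*\|.$$
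By induction, $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|Qx^*-x^*\|/(1-\rho)\}$.

**Step 2.** *A recursive estimate.*

Put $s_n=\|x_n-x^*\|^2$, $\theta=1-\rho^2$ and $t_n=2\theta^{-1}\langle Qx^*-x^*,x_{n+1}-x^*\rangle$. The sequence $\{t_n\}$ is bounded. From $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, convexity and (3.2), we get
$$\begin{aligned}s_{n+1}&\le\|\alpha_n(Qx_n-Qx^*)+(1-\alpha_n)(w_n-x^*)\|^2+\theta\alpha_nt_n\\&\le(1-\theta\alpha_n)s_n+\theta\alpha_nt_n-(1-\alpha_n)\kappa e_n^2.\end{aligned}\tag{4.2}$$

**Step 3.** *For every $\varepsilon>0$ and all large $n$,*
$$\theta\alpha_nt_n-(1-\alpha_n)\kappa e_n^2\le\theta\alpha_n\varepsilon.\tag{4.3}$$

We use a subsequence argument in the spirit of Maingé [16]. Suppose that (4.3) fails along a subsequence. Along it, $t_n>\varepsilon$ and $(1-\alpha_n)\kappa e_n^2\le\theta\alpha_nt_n\to0$. We may also assume that $x_n\rightharpoonup q$ along it. Then $q\in\Omega$ by (3.6), Lemma 2.5 and (C1). By (3.3) and $\alpha_n\to0$, we have $x_{n+1}-x_n\to0$ along the subsequence. Thus $t_n\to2\theta^{-1}\langle Qx^*-x^*,q-x^*\rangle$, which is nonpositive by (4.1). This contradicts $t_n>\varepsilon$.

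**Step 4.** *Convergence and rate.*

By (4.2) and (4.3), $s_{n+1}-\varepsilon\le(1-\theta\alpha_n)(s_n-\varepsilon)$ for all large $n$. Since $\sum\alpha_n=\infty$, we obtain $\limsup s_n\le\varepsilon$. Hence $x_n\to x^*$, and the tuples converge because each $W_i$ is continuous.

Finally, summing (4.2) gives
$$\kappa\sum_{j=n}^{2n}(1-\alpha_j)e_j^2\le s_n+\theta\sum_{j=n}^{2n}\alpha_jt_j.$$
The right side is bounded above when $\alpha_j=O(1/j)$. The rate now follows from (3.6). ∎

**Corollary 4.1.** *Consider the system (1.1) with $\lambda/\alpha+\mu/\beta\le4$. Let $S$ be a $k$-strict pseudocontraction with $\mathrm{Fix}(S)\cap\Xi\ne\emptyset$, and let $Q:C\to C$ be any contraction. Run Algorithm II with*
$$\Phi=I-(I-\lambda A)T_\mu^{(G,\psi)}(I-\mu B),\quad\tau=\tfrac14,\quad\alpha_n=\tfrac1{n+1},\quad\beta_n=\tfrac{1+k}2,\quad\gamma_n=\delta_n=\tfrac{1-k}4.$$
*Then $x_n\to x^*=P_{\mathrm{Fix}(S)\cap\Xi}Qx^*$, and $(x^*,T_\mu^{(G,\psi)}(x^*-\mu Bx^*))$ solves (1.1).*

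**Remark 4.1.** A continuous mapping $S_0:C\to C$ with $I-S_0$ monotone, that is, a continuous pseudocontraction, can also serve as the constraint. Take for $S$ the resolvent of the bifunction $\langle x-S_0x,y-x\rangle$. By Lemma 2.1 it is nonexpansive, and its fixed point set is $\mathrm{Fix}(S_0)$.

**Example 4.1.** The scheme (1.2) does not cover the range (1.5). Let $C=H=\mathbf C$, regarded as a real Hilbert space, and let
$$\lambda=\mu=1,\quad F(x,y)=G(x,y)=\tfrac12\langle\mathrm ix,y-x\rangle,\quad\phi=\psi=0,\quad Ax=\tfrac{7-14\mathrm i}{10}x,\quad B=0.$$
We may take $\alpha=\frac27$ and $\beta=4$, so that $\lambda/\alpha+\mu/\beta=\frac{15}4$. Both resolvents divide by $1+\mathrm i/2$. Hence $Wx=\frac{26+12\mathrm i}{25}x$ and $\Xi=\{0\}$. For $S=I$ and $Q=0$, the scheme (1.2) becomes
$$x_{n+1}=\Big(\beta_n+(\gamma_n+\delta_n(1-\alpha_n))\tfrac{26+12\mathrm i}{25}\Big)x_n.$$
The multiplier is nonzero if $\beta_n>0$, and its real part is at least $1$ once $\alpha_n\le\frac1{26}$. So if $x_0\ne0$, all $\beta_n>0$ and $\alpha_n\to0$, then $x_n$ does not tend to $0$.

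## 5. Sharpness of the Parameter Condition

We call (1.3) a *system of variational inequalities* if all $F_i$ and $\phi_i$ vanish. In that case $W_i=P_CU_i$. We first show that, when (1.4) fails, every Lipschitz fixed point problem on a Hilbert ball is such a system.

**Proposition 5.1.** *Suppose that $\Gamma>1$. Let $E$ be a nonzero real Hilbert space with closed unit ball $\mathbb B$, and let $H=\mathbf R^m\times E^m$. Fix $\ell\ge1$ and put $\eta=\min\{1,\Gamma-1\}/(\ell+1)$.*

*There are a closed convex set $C\subset H$ with $\operatorname{diam}C\le3\Lambda$, an affine isometry $J:\mathbb B\to C$, a nonexpansive mapping $\pi:H\to\mathbb B$ with $\pi J=I$, and a mapping $\pi':H\to\mathbb B$ with the following property. To each $\ell$-Lipschitz $f:\mathbb B\to\mathbb B$ one can assign $\nu_i$-inverse strongly monotone mappings $A_i$ whose system of variational inequalities satisfies:*

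*(a) $W(C)\subset J(\mathbb B)$ and $W(J\zeta)=J((1-\eta)\zeta+\eta f(\zeta))$, so that $\Xi=J(\mathrm{Fix}(f))$;*

*(b) the values $A_1x,\dots,A_mx$ depend on $f$ only through $f(\pi'x)$.*

*Proof.* **Step 1.** *The set $C$.*

Choose $u_1,\dots,u_m$ with all $g_i>0$ and $g_1\cdots g_m=\Gamma$. Since $\Gamma>1$, there is $j$ with $a_j>1$. For this index, $0<g_j\le\Lambda_j<2a_j$. Starting from $r_{m+1}=1$, define
$$r_i=g_ir_{i+1}\quad(i\ne j),\qquad r_j=g_jr_{j+1}/\Gamma.$$
Then $r_1=1=r_{m+1}$ and $0<r_i\le\Lambda$.

Define linear isometries $V_i:E\to E^m$ by $V_i\zeta=(u_{i1}\zeta,\dots,u_{im}\zeta)$. They satisfy $V_i^*V_l=\langle u_i,u_l\rangle I$. Let $b_1,\dots,b_m$ be the standard basis of $\mathbf R^m$. For $\zeta\in\mathbb B$ and $(s,w)\in\mathbf R^m\times E^m$, put
$$J_i\zeta=(b_i,r_iV_i\zeta),\qquad\pi_i(s,w)=P_{\mathbb B}(V_i^*w/r_i).$$
Let $C$ be the convex hull of $J_1(\mathbb B)\cup\dots\cup J_m(\mathbb B)$. As the convex hull of finitely many weakly compact convex sets, it is weakly compact, hence closed. Its diameter is at most $(2+4\Lambda^2)^{1/2}\le3\Lambda$. Set $J=J_1$, $\pi=\pi_1$ and $\pi'=\pi_{j+1}$.

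**Step 2.** *The mappings $A_i$.*

Put $\sigma=1-g_j/a_j+g_j/(\Gamma a_j)$. We have $1-\sigma=(\Gamma-1)g_j/(\Gamma a_j)$ and $1+\sigma\ge g_j/(\Gamma a_j)$. Hence
$$|\sigma|+\eta(\ell+1)\frac{g_j}{\Gamma a_j}\le1.\tag{5.1}$$
For a constant $M>0$ to be chosen, and for $x=(s,w)$, define
$$R_ix=(Mb_i,\ V_iV_{i+1}^*w)\quad(i\ne j),$$
$$R_jx=\Big(Mb_j,\ V_j\Big[\sigma V_{j+1}^*w+\frac{\eta r_j}{a_j}\big(f(\pi'x)-\pi'x\big)\Big]\Big).$$
For $i\ne j$, the mapping $R_i$ is nonexpansive. So is $R_j$, by (5.1), because $\pi'$ is $(1/r_{j+1})$-Lipschitz and $r_j/r_{j+1}=g_j/\Gamma$. Therefore $A_i=(I-R_i)/(2\nu_i)$ is $\nu_i$-inverse strongly monotone, and (b) holds.

**Step 3.** *If $M$ is large, then $W_ix=J_i\pi_iU_ix$ for all $x\in C$.*

Let $x=(s,w)\in C$, $U_ix=(s',w')$ and $\zeta=\pi_iU_ix$. By (2.1), $s'=(1-a_i)s+a_iMb_i$. Also $\|w'\|\le K$, where $K$ does not depend on $x$, $i$, $f$ or $M$. It suffices to verify that
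$$\langle U_ix-J_i\zeta,J_l\zeta'-J_i\zeta\rangle\le0$$
for all $l$ and all $\zeta'\in\mathbb B$. For $l=i$, the left side equals $r_i^2\langle V_i^*w'/r_i-\zeta,\zeta'-\zeta\rangle$, which is nonpositive by the definition of $\zeta$. For $l\ne i$, it is at most
$$s'_l-s'_i+1+2\Lambda(K+\Lambda)\le|1-a_i|-a_iM+1+2\Lambda(K+\Lambda).$$
We fix $M$ so that this is nonpositive for every $i$.

**Step 4.** *Proof of (a).*

Let $x=J_{i+1}\zeta$ and $U_ix=(s',w')$. For $i\ne j$, (2.1) gives $V_i^*w'=g_ir_{i+1}\zeta=r_i\zeta$. For $i=j$ we have $\pi'x=\zeta$, and
$$V_j^*w'=(g_j-a_j+a_j\sigma)r_{j+1}\zeta+\eta r_j(f(\zeta)-\zeta)=r_j((1-\eta)\zeta+\eta f(\zeta)).$$
By Step 3, $W_iJ_{i+1}=J_i$ for $i\ne j$, and $W_jJ_{j+1}=J_j((1-\eta)I+\eta f)$. Moreover, $W_1(C)\subset J(\mathbb B)$. Composing these mappings proves (a). ∎

**Remark 5.1.** Take $E=\mathbf R$ and $f(\zeta)=\zeta^3$. Whenever (1.4) fails, we obtain a system in $\mathbf R^{2m}$ with exactly three solutions.

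We need the following special case of a theorem of Lin and Sternfeld.

**Lemma 5.1** ([15]). *There are absolute constants $\ell_0,\vartheta>0$ and an $\ell_0$-Lipschitz self-mapping $f_0$ of the closed unit ball of the sequence space $l^2$ such that $\|\zeta-f_0(\zeta)\|\ge\vartheta$ for all $\zeta$.*

The same constants serve for every infinite-dimensional Hilbert space: compose $f_0$ with the orthogonal projection onto a copy of $l^2$.

A *deterministic method* for systems of variational inequalities on a given set $C$ works as follows. At step $n=0,1,\dots$ it produces a query point $v_n\in C$ and an approximation $x_n\in C$. Both are arbitrary functions of the answers received at earlier steps. It then receives the answer $(A_1v_n,\dots,A_mv_n)$. The method may depend in any way on $C$ and on the constants $\lambda_i,\nu_i$. Algorithms I and II with $S=I$ and a fixed $Q$ are of this type, if each iterate is repeated during the intermediate evaluations.

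**Theorem 5.1.** *Let $H$ be infinite-dimensional, and let $\lambda_i,\nu_i>0$ violate (1.4). There are a nonempty bounded closed convex set $C\subset H$ and an affine isometry $J$ from the closed unit ball $\mathbb B$ of an infinite-dimensional Hilbert space into $C$ with the properties below. Here*
$$\Delta=c_0\Lambda^{-3}(\Gamma-1)\operatorname{diam}C>0,$$
*$c_0$ is an absolute constant, and all systems are systems of variational inequalities on $C$ with the given constants.*

*(i) For every closed set $K\subset\mathbb B$, there is a system with $\Xi=J(K)$.*

*(ii) There is a system with $\|x-Wx\|\ge\Delta$ for all $x\in C$.*

*(iii) For every deterministic method and every sequence $\varepsilon_n\in(0,1]$ tending to $0$, there is a system with $\Xi\ne\emptyset$ for which $\{x_n\}$ does not converge weakly to any point of $\Xi$, and $\|x_n-Wx_n\|\ge\varepsilon_n\Delta$ for all $n$.*

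*Proof.* Identify $H$ with $\mathbf R^m\times E^m$, where $E$ is infinite-dimensional. Apply Proposition 5.1 with $\ell=\ell_0+2$, and put $c_0=\vartheta/(48(\ell+1))$.

**Step 1.** *A family of systems.*

For a $1$-Lipschitz function $h:\mathbb B\to[0,2]$, define
$$f_h(\zeta)=\big(1-\tfrac12h(\zeta)\big)\zeta+\tfrac12h(\zeta)f_0(\zeta).$$
This is an $\ell$-Lipschitz self-mapping of $\mathbb B$, and $\|\zeta-f_h(\zeta)\|\ge\vartheta h(\zeta)/2$. The associated system has $\Xi=J(h^{-1}(0))$.

Let $x\in C$ and write $Wx=J\zeta$. Then $\|\zeta-\pi x\|\le\|x-Wx\|$, so
$$\Lambda\|x-Wx\|\ge\|Wx-W^2x\|=\eta\|\zeta-f_h(\zeta)\|\ge\frac{\eta\vartheta}2\big(h(\pi x)-\|x-Wx\|\big).$$
We have $\eta\vartheta/2\le1\le\Lambda$, $\eta\ge(\Gamma-1)/(\Lambda(\ell+1))$ and $\operatorname{diam}C\le3\Lambda$. It follows that
$$\|x-Wx\|\ge\frac{\eta\vartheta}{4\Lambda}h(\pi x)\ge4\Delta\,h(\pi x).\tag{5.2}$$
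The choice $h\equiv1$ proves (ii), and also (i) for $K=\emptyset$. For nonempty $K$, take $h=\operatorname{dist}(\cdot,K)$.

**Step 2.** *Two chains of points.*

Let $o_0,o_1,\dots$ be an orthonormal sequence in $E$, and put $\varrho_l=2^{-l-2}$. We shall construct two chains, each finite or infinite, of the form
$$p_0^\pm=\pm\tfrac12o_0,\qquad p_{l+1}^\pm=p_l^\pm+\varrho_lo_q,$$
where the index $q\ge1$ is chosen anew for each point. All these points lie in $\mathbb B$. An infinite chain converges in norm, and its limit has $o_0$-coordinate $\pm\frac12$ according to the sign of the chain.

To a point $p=p_l^\pm$ attach the $1$-Lipschitz function
$$h_p(\zeta)=(\varrho_l^2+\|\zeta-p\|^2)^{1/2}.$$
The infimum of these functions over both chains is $1$-Lipschitz and takes values in $[0,2]$. Its zeros are exactly the limits of the infinite chains. For a successor $p'=p+\varrho_lo_q$ of $p$,
$$h_{p'}(\zeta)^2-h_p(\zeta)^2=\varrho_{l+1}^2-2\varrho_l\langle\zeta-p,o_q\rangle.$$
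Since $o_q\rightharpoonup0$, this is positive on any given finite set when $q$ is large. Thus either chain can be extended without changing the infimum on a prescribed finite set.

**Step 3.** *Construction of the system in (iii).*

Choose integers $0\le n_1<n_2<\cdots$ such that $\varepsilon_n\le2^{-l}$ for $n\ge n_l$. Put $\omega(x)=\langle x-J0,Jo_0-J0\rangle$. This function is weakly continuous, and $\omega(J\zeta)=\langle\zeta,o_0\rangle$.

Start with the points $p_0^\pm$ and run the method. At step $n$, let $h_n$ be the minimum of the functions attached to the points constructed so far. Answer the query $v_n$ according to $f_{h_n}$. If $n$ is one of the $n_l$, then add one point:

- to the minus chain if $\omega(x_n)\ge0$;
- to the plus chain if $\omega(x_n)<0$.

By Step 2, we can do this without changing the minimum at the points $\pi'v_t$ and $\pi x_t$ for $t\le n$.

Let $h=\inf_nh_n$. Then $h(\pi'v_n)=h_n(\pi'v_n)$ and $h(\pi x_n)=h_n(\pi x_n)$ for all $n$. By Proposition 5.1(b) and induction, the run just described is the run of the method on the single system associated with $f_h$. At least one chain is infinite, so this system has $\Xi\neq\emptyset$.

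**Step 4.** *Failure of the method.*

Suppose that $l$ points were added before step $n$. Then $l=0$ or $n>n_l$, and so $h_n\ge\varrho_l\ge\varepsilon_n/4$. By (5.2), $\|x_n-Wx_n\|\ge\varepsilon_n\Delta$.

Finally, suppose that $x_n\rightharpoonup J\zeta\in\Xi$. Then $\zeta$ is the limit of an infinite chain. If this is the plus chain, then $\omega(x_n)\to\frac12$. From some step on, only the minus chain is extended, so the plus chain is finite, a contradiction. The case of the minus chain is symmetric. ∎

The size of $\Delta$ cannot be improved by more than the factor $c_0^{-1}\Lambda^3$. The proof uses the regularization (3.1), as in Goebel's estimate of minimal displacement [13].

**Theorem 5.2.** *Let $C$ be bounded, and let $\lambda_i,\nu_i>0$ be arbitrary. For any system (1.3), Algorithm I with $S=I$, with $\Phi$ given by (3.1), and under (C2), satisfies*
$$\min_{0\le j\le n}\|x_j-Wx_j\|\le\Big(\Gamma-1+\frac1{\tau\sqrt{\kappa(n+1)}}\Big)\operatorname{diam}C.$$

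*Proof.* Since $C$ is bounded, $Z\ne\emptyset$. Summing (3.2) gives $\kappa\sum e_j^2\le(\operatorname{diam}C)^2$. Apply (3.4) at an index $j\le n$ for which $e_j$ is smallest. ∎

**Remark 5.2.** For (1.1), put $a=\lambda/(2\alpha)$ and $b=\mu/(2\beta)$, and suppose that $a+b>2$. Then $\Gamma$ is the maximum of $(1+(a-1)s)(1+(b-1)s)$ over $0\le s\le2$. Hence
$$\Gamma=\begin{cases}1+\dfrac{(a+b-2)^2}{4(a-1)(1-b)},&\text{if }a+b-2\le4(a-1)(1-b),\\[2mm](2a-1)(2b-1),&\text{otherwise.}\end{cases}$$
So near any point of the line $a+b=2$ with $a,b>0$, other than $(1,1)$, the unavoidable residual in infinite dimensions is of order $(a+b-2)^2\operatorname{diam}C$.

Proposition 3.1 and Theorems 3.1, 4.1 and 5.1 together give the following characterization.

**Corollary 5.1.** *Let $H$ be infinite-dimensional and fix $\lambda_i,\nu_i>0$. For systems with these constants, the following are equivalent:*

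*(i) condition (1.4) holds (for $m=2$, $\lambda/\alpha+\mu/\beta\le4$);*

*(ii) every system (1.3) on a bounded set $C$ has a solution;*

*(iii) $\Xi$ is convex for every system (1.3);*

*(iv) for every $C$, some deterministic method converges weakly to a point of $\Xi$ for all solvable systems of variational inequalities on $C$;*

*(v) the same as (iv), with strong convergence.*
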